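# Capture Range, False Lock and Divergence of a Semi-global Hybrid Sensorless Observer for Permanent Magnet Synchronous Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how large a flux error the clock-reset observer of Bosso, Azzollini and Tilli (without its optional identifier) can recover from, and what happens when the error is larger. Let $\varepsilon$ be the time constant of its back-EMF estimator. For small $\varepsilon$, inverse-flux errors up to $c/\varepsilon$ are recovered under every admissible speed profile, with an $O(\varepsilon)$ residual that vanishes at constant speed. This order is optimal. At constant speed, if the initial back-EMF estimate and current error are not collinear, errors above $C/\varepsilon$ are never recovered, and errors above $C/\varepsilon^3$ grow like $t^{2/3}$. In particular, no tuning makes the observer global. The failure comes from the resets that were introduced to enlarge the basin of attraction: for small $\varepsilon$ and the same initial data, the observer without resets returns to the scale $1/\varepsilon$. One additional reset gives global convergence for small $\varepsilon$.

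## 1. Introduction

Sensorless drives for Permanent Magnet Synchronous Machines (PMSMs) reconstruct the rotor position from electrical measurements. When the magnet flux and the mechanical load are unknown, global convergence is achieved by the observers of Bobtsov et al. [4], Bernard and Praly [5], and Bosso, Tilli and Conficoni [6].

A different family of designs [1–3] estimates the back-Electromotive Force (back-EMF) in a rotating frame, with a small time constant $\varepsilon$, and feeds it to an adaptive observer on the circle. The continuous-time version [2] is only regionally stable, because its reduced dynamics has a saddle. Bosso, Azzollini and Tilli [1] remove the saddle by reflecting the angle estimate at the ticks of a clock. Their reduced dynamics is globally asymptotically stable, and their full observer is semi-globally practically stable as $\varepsilon\to0$.

That result, like the general theory of singularly perturbed hybrid systems [7, 8], gives no size for the basin at a given $\varepsilon$. It also leaves open whether the resets still help outside the guaranteed region. In [1], angular wrapping is expected to dominate when the error is very large.

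In this work we show that the resets then act in the wrong direction. Let $\hat\xi_0$ be the initial estimate of the inverse flux. For small $\varepsilon$ we prove the following.

| Size of $\hat\xi_0$ | Behavior of the hybrid observer |
|---|---|
| below $c/\varepsilon$ | converges, up to a residual $O(\varepsilon)$ |
| between $C/\varepsilon$ and $c/\varepsilon^3$ | stays bounded but never recovers (false lock) |
| above $C/\varepsilon^3$ | diverges like $t^{2/3}$ |

The first row holds for variable speed and bounded initial fast errors. The other two assume constant speed and a generic initial fast state (Assumption 2). Divergence occurs for every value of $\varepsilon$.

The closest phenomenon we know is false lock in phase-locked loops, which is caused by excess phase lag [9]; see [10] for rigorous notions of capture range. The mechanism here is different. The speed estimate is proportional to the *norm* of the estimated back-EMF. This rectifies a fast oscillation, as in Kapitza's effective potential [11], and sustains a spurious back-EMF vector. That vector turns slowly *against* the true one, so the resets drive the flux estimate outward. Our tools are a strict Lyapunov function and classical averaging [12].

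Sections 2 and 3 give the notation and the problem. Section 4 contains the results and their proofs, and Section 5 lists what remains open.

## 2. Notation

### 2.1 The Unit Circle

We identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb S^1$ with the unit complex numbers, and write $x\cdot y=\operatorname{Re}(\bar xy)$. A dot denotes $d/dt$. A prime denotes $d/d\tau$, where $\tau=t/\varepsilon$.

### 2.2 Hybrid Solutions and Constants

Solutions are understood as in [13]. All jumps occur at the ticks of a periodic clock, so we omit the jump counter. The increment at a tick is written $\Delta$, and differential relations hold almost everywhere between ticks.

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on the machine, on $k_\eta,\gamma,\Lambda$, and on the data in the assumptions in force. They never depend on $\varepsilon$ or $\hat\xi_0$.

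## 3. Observer Model and Problem Statement

Consider a PMSM with resistance $R_s$, inductance $L_s$, flux amplitude $\varphi$, electrical speed $\omega$ and rotor position $\zeta\in\mathbb S^1$, so that $\dot\zeta=i\omega\zeta$. We keep the hypothesis of [1].

**Assumption 1.** *The speed is continuous and piecewise $\mathcal C^1$, its derivative is bounded, and $0<\omega_{\min}\le|\omega|\le\omega_{\max}$.*

Put $\chi=|\omega|\varphi$ and $\xi=\operatorname{sgn}(\omega)/\varphi$, so that $\omega=\chi\xi$. An estimated frame $\hat\zeta$ has misalignment $\eta=\operatorname{sgn}(\omega)\zeta/\hat\zeta$. In this frame the back-EMF is $h=-i\chi\eta$. With $I$ and $u_s$ the current and voltage in the same frame, the machine and the observer of [1] flow according to

$$
\begin{aligned}
\dot I&=L_s^{-1}(-R_sI+u_s+h)-i\hat\omega I,\\
\dot{\hat I}&=L_s^{-1}(-R_s\hat I+u_s+\hat h)-i\hat\omega I+k_{\rm p}\tilde I,\qquad \tilde I=I-\hat I,\\
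\dot{\hat h}&=k_{\rm i}\tilde I,\qquad \dot{\hat\zeta}=i\hat\omega\hat\zeta,\qquad
\dot{\hat\xi}=\gamma\operatorname{Re}\hat h,\qquad \hat\omega=|\hat h|\hat\xi+k_\eta\operatorname{Re}\hat h .
\end{aligned}
$$

Here $k_\eta,\gamma>0$, $R_s/L_s+k_{\rm p}=2/\varepsilon$ and $k_{\rm i}=2L_s/\varepsilon^2$. In the variables $p=i\hat h$ and $v=2iL_s\tilde I/\varepsilon$, this becomes

$$
\begin{aligned}
&p'=v,\qquad v'=-2v-2p+2\chi\eta,\qquad \eta'=if\eta,\qquad \hat\xi'=\varepsilon\gamma\operatorname{Im}p,\\
&f=\varepsilon\,(\omega-\hat\xi|p|-k_\eta\operatorname{Im}p).
\end{aligned}\tag{1}
$$

A clock $\rho\in[0,1]$ obeys $\dot\rho=\Lambda>0$ and is reset to $0$ when it reaches $1$. At each tick the frame is rotated, and the jump map of [1] reads

$$
(p,v,\eta)^+=G\,(p,v,\eta),\qquad \hat\xi^+=\hat\xi,\qquad
G=\begin{cases}-\bar p/p,&\operatorname{Re}p<0,\\ 1,&\operatorname{Re}p\ge0.\end{cases}\tag{2}
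$$

At $p=0$ any $G\in\mathbb S^1$ is allowed. Taking $G\equiv1$ gives the continuous-time observer of [2]. In both cases all maximal solutions are complete, since $(p,v)$ is the state of a stable linear filter with bounded input.

Write
$$\tilde\xi=\xi-\hat\xi,\qquad p=re^{i\psi},\qquad m=\max\{0,-\cos\psi\}.$$
A tick replaces $\cos\psi$ by $|\cos\psi|$. It preserves $r$, $\sin\psi$ and $f$, and $|G-1|=2m$.

Our problem is *to find, as a function of $\varepsilon$, the range of $\hat\xi_0$ from which (1)–(2) converges, and to describe the solutions that start beyond it.*

## 4. The Observer at Large Flux Errors

### 4.1 Recovery of Errors of Order $1/\varepsilon$

We first need a robustness estimate for the reduced dynamics that is uniform in $\tilde\xi$. The function below combines normalized variants of the Matrosov functions used in [1].

**Lemma 1.** *Consider*
$$\dot\psi=r\tilde\xi-k_\eta r\sin\psi+\delta,\qquad \dot{\tilde\xi}=-\gamma r\sin\psi,\tag{3}$$
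*with the above resets of $\psi$, where $r(t)$ stays in a fixed compact subset of $(0,\infty)$. Let $W=1-\cos\psi+\tilde\xi^2/(2\gamma)$. There is a function $V(\psi,\tilde\xi,\rho)$ such that*
$$\tfrac12W\le V\le2W,\qquad \Delta V\le0,\qquad \dot V\le-\frac{cV}{1+V}+C\delta^2 .$$

*Proof.* Let $s=\sin\psi$ and $q=\tilde\xi/(1+\tilde\xi^2)$. For small $b\in(0,1]$, set
$$V=W-b\,q\,s\cos\psi-\frac{b\,\rho\,m^2}{1+\tilde\xi^2}.$$
Then $|V-W|\le CbW$ and $\Delta V\le-2m+bm+bm^2\le0$.

We have $\dot W=-k_\eta rs^2+s\delta$ and $q^2\le q\tilde\xi\le1$. Hence
$$\dot V\le-k_\eta rs^2+s\delta-b\,\frac{r\tilde\xi^2+\Lambda m^2}{1+\tilde\xi^2}+Cb\,(|s|+|q|)(|s|+|\delta|).$$
For small $b$, Young's inequality gives
$$\dot V\le-c\Big(s^2+\frac{\tilde\xi^2+m^2}{1+\tilde\xi^2}\Big)+C\delta^2 .$$
The claim follows from $1-\cos\psi\le2(s^2+m^2)$. ∎

In particular, if $\sup|\delta|$ is small, then $V\le\max\{V(0),1\}$ and $\limsup V\le C\limsup\delta^2$.

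**Theorem 1.** *Under Assumption 1 there are $c,C>0$ with the following property. Let $D=1+|\hat\xi_0|+\varepsilon(|p_0|+|v_0|)$. If $\varepsilon D\le c$, every solution of (1)–(2) satisfies $\sup_t|\hat\xi|\le CD$ and*
$$\limsup_{t\to\infty}\big(|\eta-1|+|\tilde\xi|+|h-\hat h|+|v|\big)\le C\varepsilon\,\limsup_{t\to\infty}|\dot\omega| .\tag{4}$$

*Proof.* Define
$$z=\bar\eta\,(p,\ p+v),\qquad e=z-(\chi,\chi),\qquad u=z',\qquad \mathsf A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}.$$
From (1),
$$u=(\mathsf A-if)z+(0,2\chi)=\mathsf Ae-ifz,\qquad u'=(\mathsf A-if)u-if'z+(0,2\chi').\tag{5}$$
The vectors $z,e,u$ do not jump.

Since $\mathsf A+\mathsf A^T=-2\,\mathrm{Id}$, we have $|z|\le e^{-\tau}|z_0|+C$. Thus $|z|\le C$ after $\tau_1=2\log(1/\varepsilon)$, and $|\hat\xi|\le CD$ on $[0,3\tau_1]$.

Fix a small $\sigma>0$, and consider $\tau\ge\tau_1$ for as long as $\varepsilon(1+|\hat\xi|)\le\sigma$. The constants below do not depend on $\sigma$. We have $|f|\le C\sigma$, $|r'|\le|u|$ and $|p'|\le|u|+r|f|$. Therefore
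$$|f'|\le C\varepsilon\big((1+|\hat\xi|)|u|+|f|+\varepsilon|\dot\omega|+\varepsilon|\operatorname{Im}p|\big)\le C\sigma(|u|+\varepsilon).\tag{6}$$
Because $\mathsf A$ and $\chi'$ are real, (5) gives
$$
\begin{gathered}
|u|'\le-|u|+C|f'|+C\varepsilon|\dot\omega|,\qquad |e|\le C(|u|+|f|),\\
|\operatorname{Im}u|'\le-|\operatorname{Im}u|+|f||u|+C|f'|.
\end{gathered}\tag{7}
$$

For small $\sigma$ the first inequality yields $|u|\le C(\varepsilon+e^{-(\tau-\tau_1)/2})$. The other two then show that, for $\tau\ge3\tau_1$,
$$|u|\le C\varepsilon,\qquad|\operatorname{Im}u|\le C\sigma\varepsilon,\qquad|e|\le C\sigma .$$
In particular $\chi/2\le r\le2\chi$.

As $\psi=\arg\eta+\arg z_1$, system (3) holds with
$$\delta=\xi(\chi-r)+\varepsilon^{-1}\operatorname{Im}(u_1/z_1),\qquad |\delta|\le C\big(|e|+\varepsilon^{-1}|\operatorname{Im}u|\big)\le C\sigma .\tag{8}$$
Lemma 1 gives $|\hat\xi|\le CD$. If $c$ is small compared with $\sigma$, the condition $\varepsilon(1+|\hat\xi|)\le\sigma$ therefore never fails.

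Finally, write $[\cdot]$ for $\limsup|\cdot|$, and put $S=[\sqrt V]\le C$ and $M=[\dot\omega]$. Eventually $|\hat\xi|\le C$. Since
$$f=\varepsilon\big(\xi(\chi-r)+r\tilde\xi-k_\eta r\sin\psi\big),$$
we have $[f]\le C\varepsilon([e]+S)$. Together with (6) and (7), this gives
$$[e]+[u]+[f]\le C\varepsilon(M+S),\qquad [f']+[\operatorname{Im}u]\le C\varepsilon^2(M+S).$$
By (8) and Lemma 1, $S\le C[\delta]\le C\varepsilon(M+S)$. Hence $S+[e]\le C\varepsilon M$, which implies (4). ∎

### 4.2 A Spurious Back-EMF and Its Slow Dynamics

The following hypothesis is in force in Sections 4.2–4.4.

**Assumption 2.** *The speed is a nonzero constant, and $\varepsilon\le\bar\varepsilon$ for an arbitrary fixed $\bar\varepsilon$. The pair $(p_0,v_0)$ belongs to a fixed compact subset of $\{\operatorname{Im}(\bar pv)\ne0\}$.*

Thus $\hat h(0)$ and $\tilde I(0)$ are not collinear. The initial angle and clock value are arbitrary.

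Conjugating $p,v,\eta$ and changing the signs of $\omega,\hat\xi$ preserves (1)–(2), so we may assume $\hat\xi_0<0$. Divide $p$ and $v$ by $\chi$, and set
$$a=-\varepsilon\chi\hat\xi,\qquad w=\varepsilon\omega,\qquad\kappa=\varepsilon k_\eta\chi,\qquad g=\varepsilon^2\gamma\chi^2,\qquad T=\frac1{\varepsilon\Lambda}.$$
Ticks are now $T$ apart, and
$$p''+2p'+2p=2\eta,\quad \eta'=if\eta,\quad f=a|p|+w-\kappa\operatorname{Im}p,\quad a'=-g\operatorname{Im}p.\tag{9}$$
The quantities $w,\kappa,g,1/T,\kappa T$ and $gT$ are bounded. We use three small, time-varying quantities:
$$\mu=a^{-1/2},\qquad\nu=\kappa\mu^2,\qquad\mathcal E=\mu\nu(\mu+\varepsilon).$$

**Lemma 2.** *There are a constant $a_*$ and smooth functions of $(\mu,w)$,*
$$\varpi=2\mu+O(\mu^2),\qquad\beta=1+O(\mu),\qquad\bar R=1+O(\mu),$$
*with the following property. If $a_0$ is large enough, there is a time $\tau_*=O(\log(a_0/\varepsilon))$ such that $a=a_0+O(1)$ on $[0,\tau_*]$. Afterwards, as long as $a\ge a_*$, we have $|p|=\mu(1+O(\mu))$, and there are variables*
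$$\Psi=\psi+O(\mu),\qquad A=a+O(g\mu^3)$$
*that satisfy*
$$\Psi'=-\varpi-\nu(\beta\cos\Psi+\mu\sin\Psi)+O(\mathcal E),\tag{10}$$
$$A'=-g\mu\big(\bar R\sin\Psi+\tfrac12\nu+O(\mu\nu)\big),\tag{11}$$
$$\Delta(\Psi-\psi)=O(\mu\nu),\qquad\Delta A=O(g\mu^3m+g\mu\nu).\tag{12}$$
*The same holds, with no jumps, when $G\equiv1$.*

Note that $\eta$ turns counterclockwise, since $f>0$, whereas $\Psi$ decreases.

*Proof.* Introduce
$$x=p/\mu,\qquad n=\frac1{\mu f}=\frac1{|x|+\mu w-\nu\operatorname{Im}x},\qquad y=v/\mu+2in\eta .$$
A tick multiplies $(x,y,\eta)$ by $G$.

**Step 1: entry into a compact set.** Let $\tilde v=v+2i\eta/f$. Then
$$p'=\tilde v-2i\eta/f,\qquad\tilde v'=-2\tilde v-2p+4i\eta/f-2i\eta f'/f^2 .$$
In this step only, divide $(p,\tilde v,\eta)$ by the product of the past factors $G$, leaving $f$ unchanged. These equations are preserved and their solutions become continuous.

The free response of the filter is $P=e^{-\tau}(p_0\cos\tau+(p_0+v_0)\sin\tau)$. By Assumption 2, $|P|\ge2c_0e^{-\tau}$ for some $c_0>0$.

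Fix $B\ge1$. Consider $\tau\le\log(\sqrt{a_0}/B)$, for as long as $|p-P|+|\tilde v-P'|\le c_0e^{-\tau}$. For large $a_0$ we obtain, in turn,
$$a=a_0+O(1),\qquad 0<1/f\le Ce^\tau/a_0\le CB^{-2}e^{-\tau},\qquad|v|\le Ce^{-\tau},\qquad|f'|\le Cf .$$
Variation of constants then gives
$$|p-P|+|\tilde v-P'|\le Ce^\tau/a_0\le CB^{-2}e^{-\tau}.$$
For large fixed $B$ this improves the assumed bound, which therefore holds up to the final time. At that time $(x,y)$ lies in a fixed compact subset of $\{x\ne0\}$.

**Step 2: averaging.** On such compact sets $\mu'/\mu=O(g\mu^3)=O(\mathcal E)$. We first freeze $\mu$ and $\nu$ and treat them as independent parameters. Restoring their variation adds $O(\mathcal E)$ to the equations for $x,y$ and for their transforms.

With $N=\nabla_xn$, the frozen system is
$$
\begin{aligned}
x'&=y-2in\eta,\qquad\eta'=\frac{i\eta}{\mu n},\qquad n'=N\cdot y-in(\bar N\eta-N\bar\eta),\\
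y'&=-2y-2x-2nN+i(4n+2N\cdot y)\eta+2n\bar N\eta^2 .
\end{aligned}
$$
Put
$$x_1=x+2\mu n^2\eta,\qquad y_1=y-\mu(4n^2+2nN\cdot y)\eta+i\mu n^2\bar N\eta^2.$$
Then
$$
\begin{aligned}
x_1'&=y+2\mu(n^2)'\eta,\\
y_1'&=-2y-2x-2nN-\mu(4n^2+2nN\cdot y)'\eta+i\mu(n^2\bar N)'\eta^2 .
\end{aligned}
$$

We extract the terms of order $\mu$ that do not depend on $\eta$.

- The coefficient of $\bar\eta$ in $n'$ is $inN$.
- The coefficient of $\bar\eta$ in $N\cdot y'$ is $-2inN$ when $y=0$.
- The derivative $(n^2\bar N)'$ contains no $\bar\eta^2$.
- Rewriting the leading terms in $(x_1,y_1)$ produces, at order $\mu$, only nonzero harmonics of $\eta$.

The required terms are thus $4i\mu n^2N$ in $x_1'$ and, at $y_1=0$, $-4i\mu n^2N$ in $y_1'$.

Remove each remaining term $\mu b\eta^k$ with $k\neq0$ by subtracting $\mu^2nb\eta^k/(ik)$ from the corresponding variable. Then add $4i\mu n^2N$ to the second variable. In the resulting coordinates,
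$$X'=Y+\mu^2S_1,\qquad Y'=-2Y-2X-2nN(1-2i\mu n)+\mu\mathcal M(X,Y)+\mu^2S_2 .\tag{13}$$
Here $n,N$ are evaluated at $X$, $\mathcal M(X,0)=0$, and only $S_1,S_2$ depend on $\eta$.

All these functions, and the change of coordinates, are smooth in the state and in $(\mu,\nu,w)$. At $\nu=0$ they commute with simultaneous rotation of the state and $\eta$. Since the change of coordinates is the identity plus $\mu$ times a smooth map, a tick sends $(X,Y)$ to $G(X,Y)+O(\mu\nu)$.

**Step 3: an attracting orbit.** Write
$$X=Re^{i\vartheta},\qquad Z=Y/X=U+i\Omega,\qquad\mathbf r=(R,U,\Omega),\qquad\alpha=\arg\eta-\vartheta .$$
Without the terms $\mu^2S_k$, system (13) is $R'=RU$, $\vartheta'=\Omega$ and
$$Z'=-Z^2-2Z-2+\frac{2n^3}R(1-\nu\sin\vartheta-i\nu\cos\vartheta)(1-2i\mu n)+\frac{\mu\mathcal M}X,\tag{14}$$
where $1/n=R(1-\nu\sin\vartheta)+\mu w$. Expanding in $\nu$, the actual system has the form
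$$
\begin{aligned}
\mathbf r'&=H(\mathbf r,\mu)+\nu K(\mathbf r,\vartheta,\mu)+\mu^2S(\mathbf r,\alpha,\mu)+O(\mathcal E),\\
\vartheta'&=\Omega+\mu^2S_0(\mathbf r,\alpha,\mu)+O(\mathcal E),\\
\mu\alpha'&=q(\mathbf r,\alpha,\mu)+O(\nu),\qquad q=R+O(\mu).
\end{aligned}
$$

At $\mu=\nu=0$, system (13) is $X''+2X'+2X=2X/|X|^4$. Its energy $\frac12|Y|^2+|X|^2+|X|^{-2}$ has derivative $-2|Y|^2$. By LaSalle's principle, $\mathbf r\to(1,0,0)$, uniformly on compact sets.

The linearization at this point has characteristic polynomial $(\lambda^2+2\lambda+8)(\lambda+2)$. So $H(\cdot,\mu)$ has a nearby zero with Hurwitz Jacobian $\mathcal A$. By (14), this zero is
$$\mathbf r^0=(R^0,0,\Omega^0),\qquad R^0=1+O(\mu),\qquad\Omega^0=-2\mu+O(\mu^2).$$

The period map of $d\mathbf r/d\alpha=\mu(H+\mu^2S)/q$ is $\mathbf r+\mu\Pi(\mathbf r,\mu)$. Here $\Pi$ is smooth, $\Pi(\mathbf r,0)=2\pi H(\mathbf r,0)/R$ and $\Pi(\mathbf r^0,\mu)=O(\mu^2)$. The implicit function theorem gives a periodic solution, smooth in $\mu$, with
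$$\mathbf r^*(\alpha,\mu)=\mathbf r^0+O(\mu^2),\qquad\partial_\alpha\mathbf r^*=O(\mu^3).$$
Hence $d=\mathbf r-\mathbf r^*(\alpha,\mu)$ satisfies
$$d'=\mathcal Ad+\nu K(\mathbf r^0,\vartheta,\mu)+O(|d|^2+\mu^2|d|+\mathcal E),\qquad\Delta d=O(\mu\nu).\tag{15}$$

By Step 1 and continuous dependence, $d$ becomes small after a further bounded time, provided $a_0$ is large. In a quadratic Lyapunov norm we then have $\|d\|'\le-c\|d\|+C\nu$. Ticks are uniformly separated and $\nu'/\nu=O(\mu^3)$. So $d=O(\nu)$ after an additional time $O(\log(1/\nu))$, and this persists while $a\ge a_*$.

During these transients $a$ changes by $O(g\mu\log(1/\nu))=O(1)$. This defines $\tau_*$ and gives $|p|=\mu(1+O(\mu))$.

**Step 4: the slow variables.** Differentiate (14) at $\mathbf r^0$. Since $Y=O(\mu)$ there, the term $\mu\mathcal M/X$ contributes only $O(\mu^2)$ to the derivatives in $R$ and $\nu$. So (15) reads
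$$
\begin{aligned}
d_1'&=d_2+O(\mu\nu),\\
d_2'&=-8d_1-2d_2+4\nu\sin\vartheta+O(\mu\nu),\\
d_3'&=20\mu d_1+b_1\mu d_2-b_2d_3-\nu(b_3\cos\vartheta+12\mu\sin\vartheta)+O(\mathcal E),
\end{aligned}\tag{16}
$$
with smooth coefficients $b_1=O(1)$ and $b_2,b_3=2+O(\mu)$. Define $\beta=b_3/b_2$ and
$$\ell=\frac{d_3-b_1\mu d_1+\frac52\mu(d_2+2d_1)}{b_2}=\tfrac12d_3+O(\mu\nu).$$
Then (16) gives
$$d_3+\ell'=-\nu(\beta\cos\vartheta+\mu\sin\vartheta)+O(\mathcal E).\tag{17}$$

Let $\mathcal D=\mu^{-1}q(\mathbf r^*,\alpha,\mu)\partial_\alpha$ be differentiation along the periodic solution, and let $\langle\cdot\rangle$ be the time average on it. The inverse of $\mathcal D$ on functions of zero average has norm $O(\mu)$. Along the actual solution, a smooth function $F(\alpha,\mu)$ satisfies
$$F'=\mathcal DF+O(\nu|\partial_\alpha F|/\mu+g\mu^4).$$

On the periodic solution, $\vartheta'$ and $xe^{-i\vartheta}$ take the values
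$$\Omega^*(\alpha)=-2\mu+O(\mu^2),\qquad x^*(\alpha)=R^0-2\mu e^{i\alpha}+O(\mu^2).$$
Set $\varpi=-\langle\Omega^*\rangle$ and solve $\mathcal Dj=-\varpi-\Omega^*$, so that $\partial_\alpha j=O(\mu^3)$. Since $\langle e^{i\alpha}\rangle=O(\mu)$, the additive constant can be chosen so that $j=O(\mu^2)$ and $\bar R=\langle x^*e^{-ij}\rangle$ is real.

Define $\Psi=\vartheta+j+\ell$. Then $\Psi=\vartheta+O(\mu^2)$, and (17) gives (10). Moreover,
$$x=e^{i\Psi}\big(x^*e^{-ij}+d_1-\tfrac i2d_3+O(\mu\nu)\big).$$

A Neumann series gives a solution of $(\mathcal D-i\varpi)u=x^*e^{-ij}-\bar R$ with $u,\partial_\alpha u=O(\mu^2)$. Put
$$Q=\operatorname{Im}(e^{i\Psi}u)-\tfrac18(d_2+2d_1)\sin\Psi+\tfrac14d_3\cos\Psi=O(\mu^2).$$
Using (10) and (16), we find
$$Q'=\operatorname{Im}x-\bar R\sin\Psi-\tfrac12\nu+O(\mu\nu).$$
Since $a'=-g\mu\operatorname{Im}x$, the variable $A=a+g\mu Q$ satisfies (11).

At a tick, $d$, $\alpha$ and $\vartheta-\psi$ change by $O(\mu\nu)$, while $|G-1|=2m$. This proves (12). ∎

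Let $b=\mu\bar R/\varpi=\frac12+O(\mu)$ and define
$$E=A+gb\cos\Psi-\frac{gb\nu}{4\varpi}(\beta\cos2\Psi+\mu\sin2\Psi).\tag{18}$$
This quantity separates the effect of the flow from that of the resets.

**Lemma 3.** *In the regime of Lemma 2, $E=a+O(g)$ and*
$$E'=-\tfrac14g\kappa\mu^3\big(1+O(\mu+\varepsilon)\big).\tag{19}$$
*At each tick of the hybrid observer,*
$$\Delta E=gm\,(1+O(\mu))+O(g\mu\nu).\tag{20}$$

*Proof.* By (10) and (11),
$$(A+gb\cos\Psi)'=-\tfrac14g\mu\nu+\tfrac12gb\nu(\beta\sin2\Psi-\mu\cos2\Psi)+O(g\mathcal E).$$
The derivative of the last term in (18) cancels the oscillating term, up to $O(g\nu^2/\mu+g\mathcal E)=O(g\mathcal E)$. This is (19).

For (20), combine (12) with
$$\operatorname{Re}\big((G-1)e^{i\Psi}\big)=\operatorname{Re}\big((G-1)e^{i\psi}\big)+O(\mu m)=2m+O(\mu m).\qquad∎$$

### 4.3 False Lock and Divergence

We can now state the main result.

**Theorem 2.** *Under Assumption 2 there are $C,\varepsilon_0>0$ such that the solutions of (1)–(2) have the following properties.*

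*(a) If $|\hat\xi_0|\ge C/\varepsilon^3$, then $\hat h(t)\to0$ and*
$$|\hat\xi(t)|\sim\Big(\frac\chi\varepsilon\Big)^{1/3}\Big(\frac{3\gamma t}2\Big)^{2/3}\qquad(t\to\infty).$$

*(b) If $|\hat\xi_0|\ge C/\varepsilon$, then $|\hat\xi(t)|\ge|\hat\xi_0|/2$ for all $t\ge0$.*

*(c) Let $\Xi=(\pi^2\chi\Lambda^2\varepsilon^3)^{-1}$. If $\varepsilon\le\varepsilon_0$ and $C/\varepsilon\le|\hat\xi_0|\le(1-C\varepsilon)\Xi$, then $|\hat\xi(t)|\le(1+C\varepsilon)\Xi$ for all $t\ge0$.*

*Proof.* We work while $a\ge a_0/2\ge a_*$. The arguments for (a) and (b) show that this never fails. By (19), the flow changes $E$ by $O(g\mu^3)$ in one clock period. We may therefore start just after the first tick following $\tau_*$, with $a=a_0+O(1)$.

**(a)** Suppose $a_0\ge BT^2$ with $B$ a large constant, so that $\mu T$ is small. Follow $\psi$ as a real number, starting in $[-\pi/2,\pi/2]$. In one period it moves by $O(\mu T)$. If it has left the interval, the tick reflects it about the endpoint it crossed.

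During flows $\Psi'\le-\frac32\mu$. By (12), a tick that is not a reflection about $-\pi/2$ increases $\Psi$ by at most $O(\mu\nu)$. On any interval $[\tau_1,\tau_2]$ free of such reflections, we thus have
$$\psi(\tau_2)\le\psi(\tau_1)-\int_{\tau_1}^{\tau_2}\mu\,d\tau+O(\max\mu).\tag{21}$$

So a reflection about $-\pi/2$ occurs, and then recurs, before the integral reaches $4$. Over each waiting interval $a$ changes by $O(g)$. Applying (21) from the most recent such reflection shows that $\psi=-\pi/2+O(\mu T)$ at all times after the first one. Consequently
$$a'=g\,a^{-1/2}\big(1+O(\mu T)\big).$$
Hence $a$ increases to infinity and $a^{3/2}\sim\frac32g\tau$. In the original variables this is the stated law, and $|\hat h|\sim\chi\mu\to0$. This also proves (b) when $a_0\ge BT^2$.

**(b)** Let $a_0\le BT^2$. As $a$ ranges over $[0.6a_0,0.9a_0]$, the angle $\varpi T$ covers an interval of length at least $cB^{-1/2}$. Choose $a^\dagger$ in this range so that the corresponding angle $\sigma$ has distance at least $\delta>0$ from $\pi\mathbb Z$, where $\delta$ depends only on $B$.

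Along $J$ terms of any arithmetic progression with step $\sigma$, the averages of $\cos$ and $\cos^2$ are $O(1/(J\delta))$ and $\frac12+O(1/(J\delta))$. Also $\max\{0,-\cos\}\ge(\cos^2-\cos)/2$. We can therefore fix $J$ so that some term always has cosine at most $-1/5$. We then take $a_0$ large.

By Lemma 3, $E$ moves by at most $2Jg$ during a block of $J$ periods. Suppose a block starts with $E\in[a^\dagger-2Jg,a^\dagger]$. Then $a=a^\dagger+O(g)$ throughout the block. Since $d\varpi/da=O(\mu^3)$, (10) shows that each flow interval changes $\psi$ by $-\sigma+O(\mu)$. Each tick moves $\psi$ along the circle by $2\arcsin m\le\pi m$.

Let $\Sigma$ be the sum of $m$ over the ticks of the block. Comparison with the progression gives
$$\Sigma\ge\tfrac15-\pi\Sigma-O(\mu),$$
so $\Sigma\ge1/25$. By Lemma 3, $E$ increases over this block.

The values of $E$ at the ends of blocks start above $a^\dagger$. They therefore never fall below $a^\dagger-2Jg$. Hence $a\ge0.6a_0-O(1)>a_0/2$ at all times.

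**(c)** The barrier is now the level at which the spurious vector makes one turn per period. Let $a^\sharp$ solve $\varpi T=2\pi$. Then
$$a^\sharp=(T/\pi)^2(1+O(\varepsilon))=\varepsilon\chi\,\Xi\,(1+O(\varepsilon)).$$
Let $A_k$ be the value of $A$ just after the $k$-th tick. By Lemma 3, $|A_{k+1}-A_k|\le C_1g$ for some constant $C_1$. By hypothesis the first value is below $a^\sharp$. It suffices to show that $A_{k+1}<A_k$ whenever $|A_k-a^\sharp|\le C_1g$.

During such a period, $\mu\asymp\varepsilon$, $\nu\asymp\varepsilon^3$ and $\mathcal E\asymp\varepsilon^5$. Also $\mu$ varies by $O(\varepsilon^5)$, and $\varpi=2\pi/T+O(\varepsilon^5)$. Measuring time from the tick, (10) first gives
$$\Psi(\tau)=\Psi(0)-2\pi\tau/T+O(\varepsilon^2).$$
Substituting this back into (10) gives $\Psi(T)=\Psi(0)-2\pi+O(\varepsilon^4)$.

By (18), the flow therefore changes $E-A$ by $O(g\varepsilon^4)$. By (19), it lowers $E$ by at least $cg\varepsilon^3$.

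The angle $\psi$ returns within $O(\varepsilon)$ of its initial position, whose cosine is nonnegative. So $m=O(\varepsilon)$ at the closing tick, and (12) gives $\Delta A=O(g\varepsilon^4)$. Thus
$$A_{k+1}-A_k\le-cg\varepsilon^3+O(g\varepsilon^4)<0.\qquad∎$$

Assumption 2 allows exact initial estimates of the angle and of the back-EMF, together with an arbitrarily small transversal current error. Theorems 1 and 2(b) therefore show that, for any fixed positive bound on the initial fast error $|h-\hat h|+|v|$, the guaranteed capture range in $\tilde\xi$ has exact order $1/\varepsilon$.

Parts (a) and (c) show that the divergence threshold has exact order $\varepsilon^{-3}$. Since $\bar\varepsilon$ is arbitrary, every choice of $\varepsilon,k_\eta,\gamma,\Lambda$ has a nonempty open set of diverging initial conditions.

### 4.4 Comparison with the Continuous-Time Observer

Without resets, only the inward drift (19) remains.

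**Theorem 3.** *Under Assumption 2 there are $C_0>0$, $C>2C_0$ and $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $|\hat\xi_0|\ge C/\varepsilon$, the solution of (1) without resets first reaches $|\hat\xi|=C_0/\varepsilon$ at time*
$$t=\frac8{5\gamma k_\eta}\sqrt{\frac\varepsilon\chi}\;|\hat\xi_0|^{5/2}\Big(1+O\big(\varepsilon+|\varepsilon\hat\xi_0|^{-1/2}\big)\Big).$$

*Proof.* By Lemma 3,
$$E^{3/2}E'=-\tfrac14g\kappa\big(1+O(E^{-1/2}+\varepsilon)\big)$$
after $\tau_*$, as long as $a\ge\chi C_0$. For large $C_0$ and small $\varepsilon$ the last factor exceeds $1/2$, so $a$ reaches $\chi C_0$. Separation of variables gives the fast time
$$\frac{8a_0^{5/2}}{5g\kappa}\big(1+O(\varepsilon+a_0^{-1/2})\big),$$
and the error term absorbs $\tau_*$. Multiplying by $\varepsilon$ gives the claim. ∎

Thus the same large initial error grows without bound under the hybrid observer and shrinks to order $1/\varepsilon$ under the continuous-time one. We make no claim about the latter after it reaches that level.

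### 4.5 An Additional Reset for Global Convergence

The growth of the capture range in Theorem 1 gives a repair that adds no state. At each tick, apply the rule
$$\hat\xi^+=0\quad\text{if }|\hat\xi|>\varepsilon^{-1/2}.\tag{22}$$

**Corollary 1.** *Under Assumption 1, for all sufficiently small $\varepsilon$, every solution of (1)–(2) modified by (22) is bounded and satisfies (4), whatever its initial condition.*

*Proof.* The bound $|z|\le e^{-\tau}|z_0|+C$ does not depend on $\hat\xi$, so $|z|\le C$ after a finite time. If (22) never acts after that time, Theorem 1 applies from the next tick with $D\le C\varepsilon^{-1/2}$. Otherwise it applies just after such a reset, with $D\le C$. In that case $|\hat\xi|\le C<\varepsilon^{-1/2}$ from then on, and (22) never acts again. ∎

## 5. Conclusions

We showed that the clock-reset observer of [1] has a capture range of exact order $1/\varepsilon$ and that no tuning makes it global. At constant speed and for generic fast initial data, sufficiently large errors create a spurious back-EMF that turns in the wrong direction. For small $\varepsilon$ the flow slowly reduces the error in this regime, while the resets cause false lock and, beyond order $\varepsilon^{-3}$, divergence.

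The optimal constants in the two thresholds remain open. So do the large-error behavior from collinear initial data, which include $\tilde I(0)=0$, and the effect of the optional identifier of [1].

## References

[1] A. Bosso, I. A. Azzollini, A. Tilli, "A semi-global hybrid sensorless observer for permanent magnets synchronous machines with unknown mechanical model," arXiv:2002.03635, 2020.

[2] A. Tilli, A. Bosso, C. Conficoni, "Towards sensorless observers for sinusoidal electric machines with variable speed and no mechanical model: A promising approach for PMSMs," *Systems & Control Letters*, vol. 123, 2019.

[3] A. Bosso, A. Tilli, C. Conficoni, "A robust sensorless controller-observer strategy for PMSMs with unknown resistance and mechanical model," arXiv:2002.01823, 2020.

[4] A. A. Bobtsov et al., "A robust globally convergent position observer for the permanent magnet synchronous motor," *Automatica*, vol. 61, 2015.

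[5] P. Bernard, L. Praly, "Convergence of gradient observer for rotor position and magnet flux estimation of permanent magnet synchronous motors," *Automatica*, vol. 94, 2018.

[6] A. Bosso, A. Tilli, C. Conficoni, "A hybrid sensorless observer for the robust global asymptotic flux reconstruction of permanent magnet synchronous machines," *IEEE Control Systems Letters*, vol. 6, pp. 3367–3372, 2022.

[7] R. G. Sanfelice, A. R. Teel, "On singular perturbations due to fast actuators in hybrid control systems," *Automatica*, vol. 47, 2011.

[8] S. Krilašević, S. Grammatico, "Stability of singularly perturbed hybrid systems with restricted systems evolving on boundary layer manifolds," arXiv:2303.18238, 2023.

[9] F. M. Gardner, *Phaselock Techniques*, 3rd ed., Wiley, 2005.

[10] G. A. Leonov, N. V. Kuznetsov, M. V. Yuldashev, R. V. Yuldashev, "Hold-in, pull-in, and lock-in ranges of PLL circuits: rigorous mathematical definitions and limitations of classical theory," arXiv:1505.04262, 2015.

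[11] L. D. Landau, E. M. Lifshitz, *Mechanics*, 3rd ed., §30, Pergamon, 1976.

[12] J. A. Sanders, F. Verhulst, J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[13] R. Goebel, R. G. Sanfelice, A. R. Teel, *Hybrid Dynamical Systems*, Princeton University Press, 2012.
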